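# Trading Best Responses for Noisy Payoffs in Learning to Commit

Claude

*Autonomous unpublished manuscript*

## Abstract

A Stackelberg leader who observes only best responses may need exponentially many of them to find an optimal commitment. Peng, Shen, Tang, and Zuo (2019), who proved this, proposed giving the leader noisy samples of the follower's payoffs as well. We determine how much this helps. Consider games with $m$ leader actions, $n\ge m$ follower actions and $L\ge\log_2 m$ bits of precision, sampled with unit Gaussian noise. Allow $Q$ best responses, where $Q$ is at least a large polynomial in $n$ and at most $e^{o(m)}$. Then about $2mn4^L\ln(m/\ln Q)$ payoff samples are necessary and sufficient in the worst case to succeed with probability close to one, and the constant 2 is sharp. If the payoffs are instead perturbed by Gaussian noise of size $\sigma\le1$, then $\tilde O(\sqrt m/\sigma^2)$ samples per entry and polynomially many best responses suffice to come exponentially close to the optimum. For square games and $\sigma\le m^{-6}$, reducing the samples per entry by a polylogarithmic factor forces $\exp(\Omega(m/\log m))$ best responses.

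## Introduction

In a Stackelberg game, a leader announces a mixed strategy and a follower best responds to it. When both payoff matrices are known, linear programming finds the best announcement (Conitzer and Sandholm 2006). Usually the follower's matrix is unknown, and the leader must learn from how the follower reacts.

Peng et al. (2019) showed that this can take $2^{\Omega(m)}$ rounds when the leader has $m$ actions. A valuable follower action may be a best response only near one of exponentially many commitments, and all other rounds reveal almost nothing about its location.

They also suggested a remedy. Suppose that the leader can draw noisy estimates of individual follower payoffs. Recovering $L$-bit payoffs from estimates alone costs exponentially many samples in $L$. But rough estimates might point to the hidden actions, after which best responses could supply the precision. Their Theorem 16 implements this plan with $O(mn^2L)$ best responses, where $n$ is the number of follower actions. Its number of estimates depends on an instance parameter $\mathrm{Low}(A)$, for which no bound is given.

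This leaves open whether the two sources of data, each exponentially expensive alone, are cheap together. We answer the question for worst-case games and for randomly perturbed games.

### Our Contributions

All lower bounds below hold for adaptive randomized algorithms and unit Gaussian estimation noise.

- **A sharp trade-off.** Let $n\ge m$, $L\ge\log_2m$ and $n^C\le Q\le e^{m/C}$, where $C=C(\varepsilon)$. With $Q$ best responses, the worst-case number of estimates needed for success probability $1-\varepsilon$ is
$$(2\pm O(\varepsilon))\,mn\,4^L\ln\frac{m}{\ln Q}$$
(Theorems 3 and 6). Thus the saving grows only with $\ln\ln Q$. In square games, $\exp(m^{o(1)})$ best responses save at most a factor $2+o(1)$ over estimating the entire matrix exactly (Corollary 8).

- **Efficiency after perturbation.** Perturb arbitrary payoffs in $[-1,1]$ by independent Gaussians of standard deviation $\sigma\le1$. Then $\tilde O(\sqrt m/\sigma^2)$ Gaussian estimates of each entry and $\mathrm{poly}(m,n,\log\frac1{\sigma\varepsilon})$ best responses give an $\varepsilon$-optimal commitment with probability $0.99$ (Theorem 9). The number of estimates does not depend on $\varepsilon$. Here $\tilde O$ hides powers of $\log(mn)$.

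- **An abrupt threshold.** Let $m\le n\le2^{\sqrt m}$ and $\sigma\le m^{-6}$. For some constant $c>0$, a leader with $c\sqrt{m/\ln m}/\sigma^2$ estimates of each entry can still need $\exp(\Omega(m/\ln m))$ best responses (Theorem 11). This holds although she knows every payoff with an error much smaller than the perturbation.

### Related Work

Letchford, Conitzer, and Munagala (2009) initiated learning commitments from best responses. The closest work to ours is Peng et al. (2019). We use their two-oracle model and their idea of hiding an action near an extreme point. Their lower bound does not allow estimates, and polynomially many estimates suffice to read off its hard instance when its parameters are polynomial in $m$. Bacchiocchi et al. (2024) gave a best-response algorithm that removes several assumptions of the earlier ones. Security games need only polynomially many best responses (Blum, Haghtalab, and Procaccia 2014; Peng et al. 2019; Haghtalab et al. 2022).

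Learning from noisy payoffs alone was studied by Bai et al. (2021) and Gan et al. (2023), whose guarantees involve gap parameters of the game. Ananthakrishnan, Dagan, and Yang (2025) use smoothed analysis (Spielman and Teng 2004) to learn *local* Stackelberg equilibria. We know of no earlier lower bound for a leader with both oracles.

Our proofs draw on several other lines of work. The entry test below is a version of sequential estimation of an integer mean (Robbins 1970). The logarithmic cost of noisy counting and support recovery appears in Feige et al. (1994), Malloy and Nowak (2014), and Gu, Li, and Xu (2025). We need a form that survives exponentially many exact guesses. Lemma 10 is in the spirit of the winner-gap bounds of Beier and Vöcking (2006) and of Nazarov's (2003) argument on Gaussian perimeters. Theorem 11 uses a small linear description of a parabola, following Ben-Tal and Nemirovski (2001) and the sawtooth identity of Yarotsky (2017).

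## Preliminary

**Stackelberg Games** Let $m,n\ge2$, and let $\Delta\subset\mathbb R^m$ be the simplex of commitments. If the leader commits to $x$ and the follower plays $j\in[n]$, they receive $\pi_j\cdot x$ and $U_j\cdot x$, respectively. The vectors $\pi_j\in[0,1]^m$ are known. The matrix $U$ with columns $U_j$ is not.

The follower maximizes his payoff, breaking ties first in the leader's favor and then by smallest index. A commitment is *$\varepsilon$-optimal* if the leader's resulting payoff is within $\varepsilon$ of the maximum. A game is an *$L$-bit game* if every entry of $U$ is an integer multiple of $\gamma=2^{-L}$ in $[-1,1]$.

**Definition 1.** *The margin of action $j$ at $x$ is*
$$\mathrm{gap}_j(U,x)=\min_{k\ne j}(U_j-U_k)\cdot x.$$
*Its feasible region is $R_j=\{x\in\Delta:\mathrm{gap}_j(U,x)\ge0\}$. Its value is $\max_{x\in R_j}\pi_j\cdot x$, or $-\infty$ if $R_j$ is empty. The optimal action $j^*$ is the action of largest value, with ties broken by smallest index.*

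Unlike Peng et al. (2019), we do not assume general position or a minimum volume for the regions.

**The Two Oracles** A *response query* submits $x\in\Delta$ and returns the follower's action. An *estimation sample* names an entry $(i,j)$ and returns $U_{ij}$ plus fresh $N(0,1)$ noise. The two may be interleaved adaptively. We count oracle calls and place no limit on computation. Given a budget of $Q$ response queries, we write
$$H=\ln(m/\ln Q).$$

**Previous Results** Besides standard concentration and maximal inequalities, we use the following theorem. Blum, Haghtalab, and Procaccia (2014) applied this type of optimization to best-response regions.

**Theorem 2** (Grötschel, Lovász, and Schrijver 1988, Section 4.3). *Let $K\subset\mathbb R^D$ be a convex body of diameter at most 2 that contains a known ball of radius $r$. Suppose that an oracle accepts every interior point of $K$ and rejects every point outside $K$. For a linear objective of norm $\mathrm{poly}(D)$, a point of $K$ within $\varepsilon$ of the maximum value can be found with $\mathrm{poly}(D,\log\frac1{r\varepsilon})$ oracle calls.*

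The usual statement returns a nearly feasible point. Moving it slightly toward the center of the ball gives this version.

## Learning from Both Oracles

Our algorithm LIST-SEARCH stops estimating while a few entries of each column may still be wrong. Every column then lies in a short list, and response queries resolve the remaining uncertainty.

Given lists $\mathcal L_1,\dots,\mathcal L_n$, a *comparison* is a tuple $(j,k,u,v)$ with $j\ne k$, $u\in\mathcal L_j$ and $v\in\mathcal L_k$. It *objects to $j$ at $x$* if $(v\cdot x,\pi_k\cdot x)$ is lexicographically larger than $(u\cdot x,\pi_j\cdot x)$.

**Algorithm 1** LIST-SEARCH$(B,r)$

1. For each entry, draw samples until, after some number $t$ of them, their sum $S_t$ satisfies $|S_t-ta|\le t\gamma/2-B/\gamma$ for some $a\in\gamma\mathbb Z$. Record $a$ as that entry of $\hat U$.
2. Set $\mathcal L_j=\{\hat U_j+\gamma z:z\in\mathbb Z^m,\ \|z\|_1\le r\}$, and form all comparisons.
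3. While there is an $x$ at which every action is objected to by a surviving comparison, query $x$. If the answer is $j$, delete all comparisons that object to $j$ at $x$.
4. Among pairs $(x,j)$ such that no surviving comparison objects to $j$ at $x$, maximize $\pi_j\cdot x$. Return $x$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a $C$ with the following property. Let $n\ge m$ and $n^C\le Q\le e^{m/C}$. For suitable $B$ and $r$, in every $L$-bit game and with probability at least $1-\varepsilon$, LIST-SEARCH returns an exactly optimal commitment within $Q$ response queries and $(2+\varepsilon)mn4^LH$ estimation samples.*

We analyze the two stages separately.

**Claim 4.** *Fix an entry with true value $\mu$. Let $T$ be its number of samples in Step 1, and let $Z=(a-\mu)/\gamma$. Then $\Pr[Z=z]\le e^{-B|z|}$ for every integer $z\neq0$. Moreover, for $\alpha\in(0,1]$,*
$$\mathbb E\big(T-2(1+\alpha)B4^L\big)_+\le65\cdot4^L/\alpha^2.$$

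*Proof.* Put $D_t=S_t-t\mu$. For $z\ge1$, let $\theta=(2z-1)\gamma$. If $Z=z$, then $D_T\ge T\theta/2+B/\gamma$. The nonnegative martingale $\exp(\theta D_t-t\theta^2/2)$ therefore reaches $e^{(2z-1)B}\ge e^{zB}$. By Ville's maximal inequality, this has probability at most $e^{-zB}$. Negative $z$ is symmetric.

For $t\ge2(1+\alpha)B/\gamma^2$, we have $t\gamma/2-B/\gamma\ge\alpha t\gamma/4$. Hence
$$\Pr[T>t]\le\Pr[|D_t|>\alpha t\gamma/4]\le2e^{-\alpha^2\gamma^2t/32}.$$
Summing over $t$ proves the second bound. □

**Claim 5.** *If $U_j\in\mathcal L_j$ and $|\mathcal L_j|\le s$ for all $j$, then Step 3 makes at most $n^2s^2$ queries, and Step 4 returns an optimal commitment.*

*Proof.* There are at most $n^2s^2$ comparisons, and each query deletes at least one. The true comparisons $(j,k,U_j,U_k)$ are never deleted. Thus, if nothing objects to $j$ at $x$, then $j$ is a best response at $x$ and is the leader's favorite among them. Her payoff at $x$ is then $\pi_j\cdot x$. When Step 3 ends, every $x$ has such a $j$, so Step 4 maximizes her true payoff over all of $\Delta$. □

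*Proof of Theorem 3.* Set $\alpha=\varepsilon/10$, $B=(1+2\alpha)H$ and $r=\lfloor\ln Q/(8H)\rfloor$. The hypotheses give $H\ge\ln C$ and $\ln Q\ge CH$. For large $C$, it follows that
$$r\ge\frac{\ln Q}{16H},\qquad \frac rm\le\frac12,\qquad \ln\frac mr\le H+\ln(16H).$$
Each list has size at most
$$\binom{2m+r}{r}\le(3em/r)^r\le e^{2Hr}\le Q^{1/4}.$$

Let $\theta=B-\ln(m/r)$, which is at least $\alpha H+4$ for large $C$. Claim 4 gives
$$\mathbb Ee^{\theta|Z|}\le1+2\sum_{z\ge1}(r/m)^z\le1+4r/m.$$
The errors of different entries are independent. A column therefore misses its list with probability at most
$$e^{4r-\theta r}\le Q^{-\alpha/16}\le\varepsilon/(2n).$$
With probability at least $1-\varepsilon/2$, Claim 5 applies, and the algorithm makes at most $n^2Q^{1/2}\le Q$ queries.

Finally, Claim 4 and Markov's inequality show that, with probability at least $1-\varepsilon/2$, the number of samples is at most
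$$mn4^L\Big(2(1+\alpha)(1+2\alpha)H+\frac{130}{\alpha^2\varepsilon}\Big).$$
For large $C$, this is at most $(2+\varepsilon)mn4^LH$. □

## Hardness results

LIST-SEARCH treats all entries alike and finishes sampling before its first query. We now show that no more elaborate strategy improves even its leading constant.

Our instance has many candidate actions, each with a random set of marked entries. One candidate has two more marks than the others, which is just enough to make it a best response somewhere. Until a candidate has been sampled heavily, the leader can neither tell whether it is the special one nor guess a commitment that induces it.

**Theorem 6.** *For every $\varepsilon\in(0,1)$ there is a $C$ with the following property. Let $n\ge m$, $L\ge\log_2m$ and $3\le Q\le e^{m/C}$. Suppose that an algorithm uses at most $Q$ response queries and $N$ estimation samples, and returns a $\frac12$-optimal commitment with probability at least $p$ in every $L$-bit game. Then*
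$$N\ge(2p-\varepsilon)\,mn\,4^LH.$$

In the proof, $o(1)$ denotes a quantity that tends to zero as $H\to\infty$ with $\varepsilon$ fixed, uniformly in all other parameters. Note that $\ln C\le H\le\ln m$. Set
$$\alpha=\varepsilon/11,\quad b=\lceil1/\alpha\rceil,\quad M=\lfloor m/b\rfloor,\quad \eta=\alpha/4,\quad k=\lfloor(M+1)\eta\rfloor,$$
$$t_0=2(1-\alpha)4^LH,\qquad N_1=(1-\alpha)M(b-1)t_0.$$

Form $M$ disjoint blocks of $b$ rows, and define a random column as follows. Each block is independently *empty* with probability $1-\eta$. Otherwise, one uniformly chosen row of the block is *marked*. Marked entries equal $\gamma$, and all other entries equal 0.

Call this distribution $P$, let $\Sigma$ be the number of marks, and let $P_s$ be $P$ conditioned on $\Sigma=s$. Since $k$ is a mode of the binomial distribution,
$$P(\Sigma=k)\ge\frac1{M+1},\qquad \frac{P(\Sigma=k-2)}{P(\Sigma=k)}=1-o(1).\tag{1}$$

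For a commitment $x$, let $\mu(x)>0$ be the largest mass that $x$ puts on a block. For this purpose, leftover rows count toward the first block. We say that $x$ *misses* a mark in row $i$ if $x_i\le\mu(x)/2$. In each block, at most one row has mass above $\mu(x)/2$.

A *probe* is a randomized adaptive procedure that takes at most $N_1$ samples from one column. It then outputs a bit and at most $Q+1$ commitments.

**Lemma 7.** *Every probe satisfies the following.*

*(a) Under $P_k$, the probability that one of its commitments misses at most two marks is $o(1)$.*

*(b) $P_k(\text{bit}=1)\le P_{k-2}(\text{bit}=1)+o(1)$.*

*Proof.* We work under $P$ and condition on $\Sigma$ only at the end.

**Many blocks stay uncertain.** Draw an infinite sample sequence for each row in advance. Let $\ell_i(t)$ be the log-likelihood ratio of mean $\gamma$ against mean 0 after $t$ samples of row $i$. For an unmarked row, $\ell_i(t)=\gamma W_t-t\gamma^2/2$, where $W$ is a standard Gaussian random walk.

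Call a block *quiet* if it is empty and each of its rows satisfies
$$\ell_i(t)\ge-(1-\alpha/2)H\ \text{ for all }t\le t_0,\qquad \ell_i(t)\le\alpha H/4\ \text{ for all }t.$$
For an unmarked row, the first condition fails with probability at most $8/(\alpha^2H)$, by Kolmogorov's inequality. The second fails with probability at most $e^{-\alpha H/4}$, by Ville's inequality. Blocks are therefore independently non-quiet with probability at most $\eta+o(1)\le\alpha/3$. Except with probability $e^{-\Omega(M)}$, at most $\alpha M/2$ blocks are non-quiet.

By the choice of $N_1$, at least $\alpha M$ blocks have two rows that are each sampled at most $t_0$ times. Outside the exceptional event, at least $\alpha M/2$ of these blocks are quiet.

Now condition on the probe's *data*, meaning its coins and the samples it saw. Let $t_i$ be the number of samples of row $i$. The likelihood factors over blocks, so the blocks remain independent. Within a block, "empty" has posterior weight proportional to $1-\eta$, and "row $i$ is marked" has weight proportional to $(\eta/b)e^{\ell_i(t_i)}$. In a quiet block these weights sum to at most $e^{\alpha H/4}$.

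Put $\rho=(\eta/b)e^{-(1-\alpha/4)H}$. Call a block *open* if emptiness and two different marks each have posterior probability at least $\rho$. We have shown that, except with probability $e^{-\Omega(M)}$, the data leave at least $\alpha M/2$ open blocks. Call such data *good*, and set $V=\alpha M\rho/2$. For some $c=c(\varepsilon)>0$,
$$V\ge c\,m\,e^{-(1-\alpha/4)H}=c\,e^{\alpha H/4}\ln Q,\qquad V\ge c\,m^{\alpha/4}.\tag{2}$$

**Part (a).** Fix good data and one output commitment. Each open block independently contains a missed mark with probability at least $\rho$. If $D$ is the number of missed marks, then
$$\Pr[D\le2\mid\text{data}]\le e^2\,\mathbb E[e^{-D}\mid\text{data}]\le e^{2-V/2}.$$
By a union bound and (1), the probability in (a) is at most
$$(M+1)\big((Q+1)e^{2-V/2}+e^{-\Omega(M)}\big).$$
This is $o(1)$ by (2).

**Part (b).** Again fix good data, and take probabilities under the posterior. Let $Y_a$ indicate that block $a$ is marked. Put $p_a=\mathbb EY_a$, $q(s)=\Pr[\Sigma=s]$, and
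$$X=\sum_ap_a(1-Y_a),\qquad X'=\sum_a(1-p_a)Y_a.$$
Both sums have mean $v=\sum_ap_a(1-p_a)\ge V/2$. By independence,
$$\mathbb E[X\mathbf 1_{\Sigma=s-1}]=\sum_ap_a(1-p_a)\Pr[\Sigma-Y_a=s-1]=\mathbb E[X'\mathbf 1_{\Sigma=s}].$$
Let $\nu=v^{-1/3}$ and $\zeta=e^{-v^{1/3}/3}$. By Chernoff's bounds, the events $X>(1+\nu)v$ and $X'<(1-\nu)v$ each have probability at most $\zeta$. Since $X\le M$, we obtain
$$(1+\nu)v\,q(s-1)+M\zeta\ge(1-\nu)v\,(q(s)-\zeta).$$
Thus $q(s-1)\ge(1-2\nu)q(s)-2M\zeta$. Applying this twice and using (2) gives
$$q(k-2)\ge(1-o(1))\,q(k)-o(1/M).$$
Average over the data on which the bit is 1, noting that data that are not good contribute only $e^{-\Omega(M)}$. This yields
$$P(\text{bit}=1,\Sigma=k-2)\ge(1-o(1))\,P(\text{bit}=1,\Sigma=k)-o(1/M).$$
Part (b) now follows from (1). □

*Proof of Theorem 6.* Give the follower one *guard* action per block. It pays $(k-1)\gamma\le1$ on that block and 0 elsewhere, with leftover rows again attached to the first block. The best guard at $x$ pays $(k-1)\gamma\mu(x)$.

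The other $n-M$ actions are *candidates*, drawn independently. A uniformly chosen candidate $J$ has distribution $P_k$, and the rest have distribution $P_{k-2}$. The leader receives 1 if the follower plays a candidate and 0 otherwise.

A candidate with $k-2$ marks pays at most $(k-2)\gamma\mu(x)$, so it is never a best response. Candidate $J$ is the unique best response to the uniform distribution on its marks. The optimum is therefore 1, and a $\frac12$-optimal commitment must lie in $R_J$. Every $x\in R_J$ satisfies
$$\sum_{i\text{ marked in }J}(\mu(x)-x_i)\le\mu(x).$$
The summands are nonnegative, so $x$ misses at most two marks of $J$.

Consider the modified run in which every response query is answered by the best guard. It agrees with the real run until a query falls in $R_J$. Hence the real run succeeds only if one of the modified run's queries, or its output, lies in $R_J$.

For each candidate index $j$, define a probe that simulates the modified run. It uses its own column as column $j$ and generates the other candidates from $P_{k-2}$. If the run requests more than $N_1$ samples of column $j$, the probe stops with bit 1. Otherwise it outputs bit 0, together with the run's queries and final commitment. Lemma 7 gives
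$$\Pr[\text{success}\mid J=j]\le P_{k-2}(\text{probe }j\text{ outputs }1)+o(1).$$
The probabilities on the right all refer to the same experiment, in which every candidate has distribution $P_{k-2}$. In any run, at most $N/N_1$ columns receive more than $N_1$ samples. Averaging over $j$ gives
$$p\le\frac N{(n-M)N_1}+o(1).$$
Finally, $n-M\ge(1-\alpha)n$ and $M(b-1)\ge(1-\alpha)(m-b)$. For large $C$, it follows that $(n-M)N_1\ge(2-9\alpha)mn4^LH$ and that the $o(1)$ term is at most $\alpha$. Hence $N\ge(2p-11\alpha)mn4^LH$. □

**Corollary 8.** *Let $m\to\infty$, $m\le n\le\mathrm{poly}(m)$ and $L\ge\log_2m$, and require success probability $1-o(1)$.*

*(a) If $Q=\exp(m^\beta)$ for a fixed $\beta\in(0,1)$, then $(2+o(1))(1-\beta)mn4^L\ln m$ estimation samples are necessary and sufficient.*

*(b) If $n=m$ and $Q\le\exp(m^{o(1)})$, then $(2-o(1))m^24^L\ln m$ samples are necessary. On the other hand, $(4+o(1))m^24^L\ln m$ samples recover all of $U$ without any response query.*

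*Proof.* For the last assertion, apply Claim 4 with $B=2\ln m+\ln\ln m$ and take a union bound over the entries. The rest follows from Theorems 3 and 6 by letting $\varepsilon$ tend to zero slowly. □

## Perturbed games

The hard instances above place many actions just short of being a best response. We next ask what happens when the payoffs cannot be tuned so precisely.

In a *$\sigma$-perturbed game*, $U=A+\sigma G$. The center $A\in[-1,1]^{m\times n}$ and the leader's payoffs are fixed arbitrarily, and $G$ has independent standard Gaussian entries. The leader knows $\sigma$ but need not know $A$. Success probabilities include the randomness of $G$. In this section, we measure the number of samples *per entry*.

### Analysis

ROBUST-SEARCH uses estimates only to find one point inside the optimal action's region. Response queries do the rest. For a failure probability $\delta\in(0,1)$, set
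$$\Lambda=\sqrt{2\ln\frac{20m^2n^2}{\delta}},\quad \lambda=\frac{\delta\sigma}{6\Lambda},\quad \beta=\frac\lambda{\sqrt m},\quad T=\Big\lceil\frac{12\Lambda^2}{\lambda\beta}\Big\rceil,\quad \tau=T^{-1/2}.$$
A standard Gaussian exceeds $\Lambda$ in absolute value with probability at most $\delta/(20m^2n^2)$.

**Algorithm 2** ROBUST-SEARCH

1. Average $T$ samples of each entry to obtain $\hat U$.
2. For each $j$, find $\hat x_j\in\Delta$ maximizing $\mathrm{gap}_j(\hat U,x)-2\tau\Lambda\|x\|_2$.
3. For each $j$, maximize $\pi_j\cdot x$ over $R_j$ to accuracy $\varepsilon$ using Theorem 2, accepting $x\in\Delta$ when the response is $j$. Proceed as if $R_j$ contains $(1-\omega)\hat x_j+\omega\Delta$, where $\omega=\beta/(32\Lambda)$. Abandon the run if it exceeds the corresponding query bound.
4. Query each resulting commitment, and return the one that gives the leader the most.

**Theorem 9.** *Let $0<\sigma\le1$ and $\varepsilon,\delta\in(0,1)$. In every $\sigma$-perturbed game, ROBUST-SEARCH returns an $\varepsilon$-optimal commitment with probability at least $1-\delta$. It uses*
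$$O\Big(\frac{\sqrt m\,\ln^2(mn/\delta)}{\delta^2\sigma^2}\Big)$$
*samples per entry and $\mathrm{poly}(m,n,\log\frac1{\sigma\varepsilon\delta})$ response queries.*

Estimation error at $x$ scales with $\|x\|_2$. The key fact is that the optimal action usually has a commitment whose margin also grows with this norm.

**Lemma 10.** *With probability at least $1-3\delta/5$, some $x^\circ\in\Delta$ satisfies*
$$\mathrm{gap}_{j^*}(U,x^\circ)\ge\lambda\|x^\circ\|_2^2+\beta.$$

*Proof.* Fix $j$ and all columns other than $u=U_j$. Let $O$ be the set of $u$ for which $j^*=j$, and let $O'\subseteq O$ be the subset on which the conclusion holds. Adding a nonnegative vector to $u$ can only enlarge $R_j$ and shrink the other regions. Thus $O$ is closed under such additions.

Choose measurably a maximizer $x(u)\in\Delta$ of $u\cdot x-\max_{k\ne j}U_k\cdot x$, and define
$$\Phi(u)=u+\lambda x(u)+\beta\mathbf 1.$$
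If $u\in O$, the margin at $x(u)$ is nonnegative. Replacing $u$ by $\Phi(u)$ raises it by $\lambda\|x(u)\|_2^2+\beta$. Therefore $\Phi(O)\subseteq O'$.

Adding the optimality inequalities for $x(u)$ and $x(u')$ gives $(x(u)-x(u'))\cdot(u-u')\ge0$. Hence $\|\Phi(u)-\Phi(u')\|_2\ge\|u-u'\|_2$. The inverse of $\Phi$ is thus 1-Lipschitz and does not increase Lebesgue measure. Apply this to the superlevel sets of the density $\varphi$ of $U_j$ within $O'$, and integrate over the levels. We get
$$\int_{O'}\varphi(u)\,du\ge\int_O\varphi(\Phi(u))\,du.$$

Call column $j$ *typical* if $\|G_j\|_\infty\le\Lambda$ and $|\mathbf 1\cdot G_j|\le\Lambda\sqrt m$. The displacement $e=\Phi(u)-u$ has $\|e\|_2\le2\lambda$, and for a typical column $G_j\cdot e\le2\lambda\Lambda$. In that case,
$$\frac{\varphi(\Phi(u))}{\varphi(u)}\ge\exp\Big(-\frac{2\lambda\Lambda}\sigma-\frac{2\lambda^2}{\sigma^2}\Big)\ge1-\frac\delta2.$$
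Averaging over the other columns gives
$$\Pr[j^*=j\text{ and the conclusion holds}]\ge(1-\delta/2)\Pr[j^*=j\text{ and column }j\text{ is typical}].$$
Sum over $j$. All columns are typical with probability at least $1-\delta/10$, so the lemma follows. □

*Proof of Theorem 9.* Write $j=j^*$, and choose $x^\circ$ from Lemma 10 as a function of $U$. Given $U$, the entries of $\hat U-U$ are independent $N(0,\tau^2)$. Given $\hat U$, the entries of $U-\hat U$ are independent Gaussians with variance at most $\tau^2$ and mean matrix
$$-\frac{\tau^2}{\sigma^2+\tau^2}(\hat U-A).$$
The points $\hat x_1,\dots,\hat x_n$ are functions of $\hat U$, and the entries of $\hat U-A$ are $N(0,\sigma^2+\tau^2)$. Take a union bound over at most $4m^2n^2$ Gaussian tails. Except with probability $\delta/5$, all entries of $G$ are at most $\Lambda$ in absolute value, and for all $k,l\in[n]$,
$$|(\hat U_k-U_k)\cdot x^\circ|\le\tau\Lambda\|x^\circ\|_2,\qquad |(\hat U_k-U_k)\cdot\hat x_l|\le\tau\Lambda\|\hat x_l\|_2+\tau^2\Lambda/\sigma.$$
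Using the definition of $\hat x_j$ in the second line, we obtain
$$\begin{aligned}
\mathrm{gap}_j(U,\hat x_j)&\ge\mathrm{gap}_j(\hat U,\hat x_j)-2\tau\Lambda\|\hat x_j\|_2-2\tau^2\Lambda/\sigma\\
&\ge\mathrm{gap}_j(\hat U,x^\circ)-2\tau\Lambda\|x^\circ\|_2-2\tau^2\Lambda/\sigma\\
&\ge\beta+\lambda\|x^\circ\|_2^2-4\tau\Lambda\|x^\circ\|_2-2\tau^2\Lambda/\sigma\\
&\ge\beta-6\tau^2\Lambda^2/\lambda\ \ge\ \beta/2.
\end{aligned}$$

The entries of $U$ are at most $2\Lambda$ in absolute value, so the margin is $4\Lambda$-Lipschitz in the $\ell_1$ norm. Hence $R_j$ contains $(1-\omega)\hat x_j+\omega\Delta$. This set contains a known ball of radius $\omega/m$ in the affine hull of $\Delta$.

The margin is concave and positive somewhere, so $j$ is the unique best response throughout the interior of $R_j$. Theorem 2 therefore applies, and Step 3 produces an $\varepsilon$-optimal commitment. Step 4 returns one at least as good. □

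### A Lower Bound for Perturbed Games

One might expect about $\sigma^{-2}$ samples per entry to suffice, since that many resolve the perturbation. The extra factor $\sqrt m$ is in fact necessary up to logarithms, even with almost exponentially many response queries.

**Theorem 11.** *There is a constant $c>0$ such that the following holds for all large $m$, all $m\le n\le2^{\sqrt m}$ and all $0<\sigma\le m^{-6}$. For some $\sigma$-perturbed game, every algorithm that uses at most $c\sigma^{-2}\sqrt{m/\ln m}$ samples per entry and at most $\exp(cm/\ln m)$ response queries finds a $\frac12$-optimal commitment with probability at most $1/10$. This remains true if the algorithm knows the center $A$.*

We arrange that, in $d=\Theta(m/\log m)$ suitable coordinates, the valuable region lies within distance $O(d^{1/4})$ of a point determined by the perturbation. Hitting it requires error $O(d^{-1/4})$ per coordinate. To create such a round region with few follower actions, we use the following description of a parabola. Let $\mathrm{tent}(y)=\min\{2y,2-2y\}$.

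**Claim 12.** *Let $0\le\kappa\le1$ and $r\ge1$. If $y_0,\dots,y_r\ge0$ satisfy $y_l\le\mathrm{tent}(y_{l-1})+\kappa$ for all $l\geq 1$, then*
$$\sum_{l=1}^r4^{-l}y_l-y_0\le-y_0^2+2\kappa.$$
*If $y_0\in[0,1]$ and $y_l=\mathrm{tent}(y_{l-1})$ for all $l\ge1$, then the left side is at least $-y_0^2-4^{-r}$.*

*Proof.* Put $\psi(y)=y-y^2$ and $F(t)=t+\psi(t)$. Then $\psi(y)=F(\mathrm{tent}(y))/4$ for all real $y$. The function $F$ increases on $(-\infty,1]$, and $y_l-\kappa\le\mathrm{tent}(y_{l-1})\le1$. Thus
$$4\psi(y_{l-1})\ge F(y_l-\kappa)\ge y_l+\psi(y_l)-3\kappa.$$
Iterating gives $\psi(y_0)\ge\sum_l4^{-l}y_l+4^{-r}\psi(y_r)-\kappa$. Since $0\le y_r\le1+\kappa$, we have $\psi(y_r)\ge-2\kappa$, which proves the first assertion. For exact iterates, the same computation holds with equality and $\kappa=0$, and $\psi(y_r)\le1$. □

*Proof of Theorem 11.* **The game.** Let $r=\lceil\log_2m\rceil$ and $d=\lfloor m/(3r)\rfloor$. For each $i\in[d]$, reserve two *main* rows $i,i'$ and $r$ auxiliary rows $(i,1),\dots,(i,r)$. All remaining rows are spare. Describe a commitment $x$ by
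$$z_i=y_{i0}=dx_i,\qquad z_i'=dx_{i'},\qquad y_{il}=d^3x_{(i,l)},\qquad s=d^2\cdot(\text{spare mass}).$$
Consider the constraints
$$z_i+z_i'\le1,\qquad y_{il}\le2y_{i,l-1},\qquad y_{il}\le2-2y_{i,l-1},\qquad s\le1.\tag{3}$$
On $\Delta$, each has the form $h\cdot x\le0$, where $h\cdot x$ is its left side minus its right side and $\|h\|_\infty\le3d^3$. For each constraint, create a guard column with center $(h-\frac1{2d}\mathbf 1)/(4d^3)$. There are $d(2r+1)+1\le n-2$ guards.

Column 1 has center 0. The center of column $n$ is defined by
$$A_n\cdot x=\frac\sigma d\Big(\sum_{i=1}^d\Big(\sum_{l=1}^r4^{-l}y_{il}-z_i\Big)-\theta\Big),$$
where $\theta=O(d)$ is chosen next. For large $m$, $\|A_n\|_\infty\le\sigma d^2$. All remaining columns have center $-\mathbf 1$. The leader receives 1 from action $n$ and 0 from every other action.

Let $\xi=G_n-G_1$ and $w_i=\xi_i-\xi_{i'}$. Let $z_i^*$ be the point of $[0,1]$ nearest to $w_i/2$, and put
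$$S=\sum_{i=1}^d\big(\xi_{i'}+w_iz_i^*-(z_i^*)^2\big).$$
The summands are independent copies of a fixed random variable with finite variance. By Chebyshev's inequality, there is an absolute constant $K$ such that the choice $\theta=\mathbb ES-K\sqrt d$ gives
$$K\sqrt d/2\le S-\theta\le3K\sqrt d/2\tag{4}$$
with probability at least $0.95$.

Let $\Lambda_0=3\sqrt{\ln n}$, which is $o(\sqrt d)$. Let $E$ be the event that (4) holds, that all $|G_{ij}|\le\Lambda_0$, and that some $z_i^*$ is zero. Then $\Pr[E]\ge0.95-o(1)$.

**The valuable region.** Assume $E$. For large $m$, we have $\sigma d^2+2\sigma\Lambda_0<1/(8d^4)$. This has two consequences:

- If $x$ satisfies (3), then action $n$ beats every action except possibly action 1.
- If $x\in R_n$, then $x$ violates each constraint of (3) by at most $\kappa=1/d$.

In either case the non-main rows have total mass at most $(2r+2)/d^2\le1/d$. It follows that $\sum_i|1-z_i-z_i'|\le3$, and hence
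$$\frac d\sigma(U_n-U_1)\cdot x=\sum_i\Big(\xi_{i'}+w_iz_i+\sum_l4^{-l}y_{il}-z_i\Big)-\theta+O(\Lambda_0).\tag{5}$$

To see that $R_n$ is nonempty, take $z_i=z_i^*$ and $z_i'=1-z_i^*$, use exact tent iterates for the $y_{il}$, and put no mass on spare rows. The total mass exceeds 1 by at most $r/d^2$. Remove this excess from a row $i'$ with $z_i^*=0$. The resulting commitment satisfies (3). By Claim 12 and (4), the right side of (5) is at least $S-\theta-O(\Lambda_0)>0$. The leader's optimum is therefore 1.

Conversely, let $x\in R_n$ and put $\bar z_i=\min\{z_i,1\}$. By the definition of $z_i^*$,
$$w_i\bar z_i-\bar z_i^2\le w_iz_i^*-(z_i^*)^2-(\bar z_i-z_i^*)^2.$$
Also $\|z-\bar z\|_1\le1$. Claim 12 and (5) now give $0\le S-\theta-\|\bar z-z^*\|_2^2+O(\Lambda_0)$. By (4), every $x\in R_n$ satisfies
$$\|\bar z-z^*\|_2^2\le2K\sqrt d.\tag{6}$$

**What the leader can know.** We no longer assume $E$. Give the leader the center, all columns except $n$, and $T_0=\lfloor c_0\sqrt d/\sigma^2\rfloor$ samples of each entry of column $n$. Here $c_0>0$ is a small constant. For small enough $c$, this covers all samples that the theorem permits.

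Given these data, the $w_i$ are independent Gaussians with variance $v=2/(1+T_0\sigma^2)$. For large $m$,
$$1/(c_0\sqrt d)\le v\le1/4.$$
Their posterior means $\hat w_i$ are independent $N(0,4-v)$ variables. Each lies in $[0,1]$ with probability at least $0.19$. So with probability $1-o(1)$, at least $d/6$ of them do.

For such an $i$, the intervals $[\hat w_i,\hat w_i+\sqrt v/2]$ and $[\hat w_i+\sqrt v,\hat w_i+2\sqrt v]$ lie in $[0,2]$, where $z_i^*=w_i/2$. Each has posterior probability at least $1/8$. Consequently, $z_i^*$ is at distance at least $\sqrt v/8$ from any fixed number with probability at least $1/8$.

Fix any commitment determined by the data and the algorithm's coins. By Chernoff's bound, except with probability $e^{-d/384}$, at least $d/96$ coordinates have $|\bar z_i-z_i^*|\ge\sqrt v/8$. In that case,
$$\|\bar z-z^*\|_2^2\ge\frac{dv}{6144}>2K\sqrt d,$$
provided that $c_0<1/(12288K)$. Such a commitment violates (6).

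Finally, consider the run in which response queries are answered as if column $n$ were absent. Its $Q$ queries and its output are determined by the data and the coins. On $E$, the real run succeeds only if one of these points lies in $R_n$, and therefore satisfies (6). The success probability is at most
$$0.05+o(1)+(Q+1)e^{-d/384}.$$
For $Q\le\exp(cm/\ln m)$ with $c$ small and $m$ large, this is below $1/10$. □

## Conclusion

In worst-case games with $n\ge m$ and $L\ge\log_2m$, noisy payoffs and best responses are poor substitutes. Across the range covered by our bounds, the optimal number of samples falls only linearly in $\ln\ln Q$. After a small Gaussian perturbation, the division of labor proposed by Peng et al. (2019) does work: estimates locate the right region, and responses optimize within it. For square games with $\sigma\le m^{-6}$, this becomes possible abruptly, at $\tilde\Theta(\sqrt m/\sigma^2)$ samples per entry.

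Two questions about perturbed games remain open. We have not determined the threshold for larger $\sigma$. Nor have we determined the optimal *total* number of samples when the leader may concentrate them on a few columns.
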